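# A short proof of the consistency of the needlet spectral estimator on the sphere

Claude

*Autonomous unpublished manuscript*

**Abstract:** Faÿ and Guilloux proved that a weighted mean of squared needlet coefficients consistently estimates the angular power spectrum of a Gaussian spherical field observed with gaps and heteroscedastic noise. We give a short, self-contained proof of their main theorem, based on one bound for the row sums of the normalized squared noise covariances. It works under weaker hypotheses and yields a rate of convergence. Their companion theorem on generic weights is false with the printed noise exponent, and we prove it with the sharp one.

## Contents

1. Introduction
2. Model and settings
3. Estimation results
4. Conclusion
5. Proofs

## 1. Introduction

The cosmic microwave background is modelled as one realization of a stationary Gaussian field on the sphere, whose law is encoded in its angular power spectrum. The available maps have gaps, and their noise level changes from pixel to pixel. A spectral estimator should therefore be able to favour the clean parts of the sky.

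The needlets of Narcowich, Petrushev and Ward [8] make this possible, being concentrated in both space and frequency. Their statistical theory begins with the decorrelation inequality of Baldi et al. [1]. Faÿ et al. [5] proposed to discard the coefficients affected by the gaps and to weight the others according to their noise level. The consistency of this estimator is the main result, Theorem 2, of Faÿ and Guilloux [3]. Later developments include spin fields [6] and Whittle estimation [2]. We know of no proof of that theorem other than its authors'. Our comparisons refer to the preprint [3]; we have not consulted the journal version [4].

The difficulty is that the noise may be very large and very irregular. In [3], its contribution to the variance is cut into four sums, at a radius whose exponent must meet five constraints. A further lemma compares the noise levels of pixels and of coefficients through a discrete Lipschitz constant. The localization theorem of [8] and the decorrelation inequality of [1] are quoted.

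Here we never compare the two noise levels. A pixel cannot be close to both of two distant points, and this fact, together with the Cauchy–Schwarz inequality, bounds the covariance of two noise coefficients by their own standard deviations times a decaying factor. The weights absorb those standard deviations, and a single series remains to be summed. The signal is handled by an exact cubature identity, with no decorrelation inequality. We also prove the localization bound that we use, so that only classical facts on Legendre polynomials and Gaussian vectors are quoted.

Section 2 describes the model and the three estimates on needlets. Section 3 states the consistency theorems and compares them with those of [3]. Section 4 concludes, and all proofs are collected in Section 5.

## 2. Model and settings

We write $a\lesssim b$ if $a\le cb$ at all sufficiently large scales $j$, with $c$ independent of the scale, the frequency and the pixels. We write $a\asymp b$ if also $b\lesssim a$.

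### *2.1. Gaussian stationary spherical fields*

Let $\mathbb S\subset\mathbb R^3$ be the unit sphere, with its surface measure $d\xi$ and the Euclidean distance $|\xi-\xi'|$, which is equivalent to the geodesic one. Let $P_\ell$ be the Legendre polynomial with $P_\ell(1)=1$, and put $\Phi_\ell\stackrel{\rm def}{=}\frac{2\ell+1}{4\pi}P_\ell$. The projection $\Pi_\ell$ onto the spherical harmonics of degree $\ell$ has kernel $\Phi_\ell(\xi\cdot\xi')$, so that

$$\int_{\mathbb S}\Phi_\ell(\xi'\cdot\xi)\,\Phi_{\ell'}(\xi\cdot\xi'')\,d\xi=\delta_{\ell,\ell'}\,\Phi_\ell(\xi'\cdot\xi'').\tag{1}$$

The field $X$ is real, centered, Gaussian, stationary and mean square continuous. Its power spectrum $(C_\ell)$ satisfies $\sum_\ell C_\ell\Phi_\ell(1)<\infty$ and

$$\mathbf E\big[\Pi_\ell X(\xi)\,\Pi_{\ell'}X(\xi')\big]=\delta_{\ell,\ell'}\,C_\ell\,\Phi_\ell(\xi\cdot\xi').\tag{2}$$

### *2.2. Sampling on the sphere*

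A *pixelization of order $L$* is a family of points and weights $(\xi_k,\lambda_k)_{1\le k\le N}$. Of the properties required in [3] we keep the following three, where $c_0$ is a fixed constant:

$$\int_{\mathbb S}f(\xi)\,d\xi=\sum_k\lambda_kf(\xi_k)\quad\text{for all polynomials $f$ of degree at most $L$},\tag{3a}$$

$$c_0^{-1}L^{-2}\le\lambda_k\le c_0L^{-2},\tag{3b}$$

$$|\xi_k-\xi_{k'}|\ge h\stackrel{\rm def}{=}(c_0L)^{-1}\quad\text{for }k\ne k'.\tag{3c}$$

Since $\sum_k\lambda_k=4\pi$, we have $N\asymp L^2$. Moreover, the distance $\delta_i$ from any $\xi_k$ to its $i$-th nearest neighbour satisfies

$$\delta_i\ge h\sqrt i/3.\tag{4}$$

Indeed, the open caps of radius $h/2$ around the first $i$ neighbours are disjoint, and each has area $\pi h^2/4$. They lie in a cap of radius $3\delta_i/2$, whose area is at most $9\pi\delta_i^2/4$.

### *2.3. Observation model*

Each scale $j\in\mathbb N$ comes with a band limit $L_j$, a pixelization of order $4L_j$, a mask $W_p\in[0,1]$ and noise levels $\sigma_p\ge0$. All are deterministic and known. We omit $j$ from quantities indexed by pixels. The data are

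$$Y_p\stackrel{\rm def}{=}W_p\big[X_j(\xi_p)+\sigma_pU_p\big],\qquad X_j\stackrel{\rm def}{=}\sum_\ell\mathbf B_{j,\ell}\,\Pi_\ell X,$$

where the $U_p$ are independent standard Gaussian variables, independent of $X$. The beam coefficients $\mathbf B_{j,\ell}$ are uniformly bounded, equal to $1$ for $\ell\le L_j$, and equal to $0$ for $\ell>2L_j$. In particular $\mathbf E X_j(\xi)^2\lesssim1$. We put $s_p\stackrel{\rm def}{=}W_p\sigma_p$.

### *2.4. Needlets and statistical properties of needlet coefficients*

Fix $\mathcal B>1$, and consider the windows $b_{j,\ell}\stackrel{\rm def}{=}\mathbf b(\mathcal B^{-j}\ell)$.

**Assumption 1.** *The function $\mathbf b:\mathbb R\to\mathbb R$ is not identically zero, has compact support in $(0,\infty)$, and has $m\ge2$ continuous derivatives. Moreover $L_j\asymp\mathcal B^j$, and $b_{j,\ell}=0$ for $\ell>L_j$.*

**Assumption 2.** *For some $\alpha>2$, $C_\ell\asymp\ell^{-\alpha}$ for $\ell\ge1$.*

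The needlets and the matrix of the needlet transform are

$$\psi_k(\xi)\stackrel{\rm def}{=}\sqrt{\lambda_k}\sum_\ell b_{j,\ell}\Phi_\ell(\xi_k\cdot\xi),\qquad A_{kp}\stackrel{\rm def}{=}\lambda_k^{-1/2}\lambda_p\,\psi_k(\xi_p).$$

The following form of the localization property is due to [8].

**Proposition 1.** *For $k\ne p$, $\ |A_{kp}|\lesssim\big(\mathcal B^j|\xi_k-\xi_p|\big)^{-m}$.*

The needlet coefficients of the data, of the unmasked signal and of the masked noise are, respectively,

$$\gamma_k\stackrel{\rm def}{=}\sum_pA_{kp}Y_p,\qquad\eta_k\stackrel{\rm def}{=}\sum_pA_{kp}X_j(\xi_p),\qquad\zeta_k\stackrel{\rm def}{=}\sum_pA_{kp}s_pU_p.$$

Let $\Gamma$ and $\Sigma$ be the covariance matrices of $\eta$ and $\zeta$. Thus $\Sigma_{kk'}=\sum_ps_p^2A_{kp}A_{k'p}$. Define

$$n_k\stackrel{\rm def}{=}\sqrt{\Sigma_{kk}},\qquad C^{(j)}\stackrel{\rm def}{=}\sum_\ell b_{j,\ell}^2C_\ell\Phi_\ell(1)\asymp\mathcal B^{(2-\alpha)j}.\tag{5}$$

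The order of magnitude follows from a Riemann sum for $\int\mathbf b(u)^2u^{1-\alpha}du>0$.

**Proposition 2.** *For every $k$, $\ \Gamma_{kk}=C^{(j)}$ and $\sum_{k'}\Gamma_{kk'}^2\lesssim(C^{(j)})^2$.*

The next estimate is the key one. Its constant does not depend on the noise levels, which are arbitrary.

**Proposition 3.** *Let $v_k\stackrel{\rm def}{=}C^{(j)}+n_k^2$ and $Q_j\stackrel{\rm def}{=}\sum_ps_p^2/C^{(j)}$. For every $k$,*

$$\sum_{k'}\frac{\Sigma_{kk'}^2}{v_kv_{k'}}\lesssim1+Q_j^{1/m}.$$

**Remark 1.** We have made three conventions of [3] explicit.

- The beam is bounded. This is used in [3, Section 6], where $\mathbf{Var}(X)$ stands for the variance of the smoothed field.
- The quantity $n_k$ refers to the *masked* noise, as specified in the text following Eq. (6) of [3].
- The number $L_j$ is a band limit for the window, as in [3, Section 2.4.1]. Any such limit of order $\mathcal B^j$ is allowed here.

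## 3. Estimation results

### *3.1. Parameters and estimators*

The definitions are those of [3]. Given a threshold $t_j\ge0$, the kept coefficients are indexed by

$$\mathcal K_j\stackrel{\rm def}{=}\Big\{k:\ \sum_p\lambda_p(1-W_p)^2\psi_k(\xi_p)^2\le t_j^2\Big\}.$$

By *weights* we mean deterministic real numbers $w_k$ that vanish outside $\mathcal K_j$ and sum to $1$. The estimator of $C^{(j)}$ and its relative risk are

$$\widehat C^{(j)}\stackrel{\rm def}{=}\sum_kw_k\big(\gamma_k^2-n_k^2\big),\qquad\mathcal E_j\stackrel{\rm def}{=}\frac{\mathbf E\big(\widehat C^{(j)}-C^{(j)}\big)^2}{(C^{(j)})^2}.$$

Consistency means that $\mathcal E_j\to0$. The risk is bounded by three terms, due to the mask, the signal and the noise.

**Proposition 4.** *Suppose that $\tau_j\stackrel{\rm def}{=}\mathcal B^{\alpha j}t_j^2\le1$. For any weights,*

$$\mathcal E_j\lesssim\tau_j\Big(\sum_k|w_k|\Big)^2+\sum_kw_k^2+\frac1{(C^{(j)})^2}\sum_{k,k'}|w_kw_{k'}|\,\Sigma_{kk'}^2.$$

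The weights proposed in [5, 3] depend on a deterministic preliminary value $\overline C^{(j)}>0$:

$$w_k=\frac1S\big(\overline C^{(j)}+n_k^2\big)^{-2}\mathbf 1_{k\in\mathcal K_j},\qquad S\stackrel{\rm def}{=}\sum_{k\in\mathcal K_j}\big(\overline C^{(j)}+n_k^2\big)^{-2}.\tag{6}$$

### *3.2. Consistency of the estimators*

Assumptions 1 and 2 remain in force. The theorems are numbered as in [3]. The second is the main one, and its proof does not use the first.

**Theorem 1.** *The estimator $\widehat C^{(j)}$ is consistent if*

*i) $\max_k|w_k|=O(\mathcal B^{-2j})$;*

*ii) $\sum_p\lambda_p(W_p\sigma_p)^4=o\big(\mathcal B^{(6-2\alpha)j}\big)$;*

*iii) $t_j=o(\mathcal B^{-\alpha j/2})$.*

**Remark 2.** Conditions i) and iii) follow from their counterparts in [3, Theorem 1]. For i), keep only the term $k=k'=p$ in the second sum assumed there. Condition ii) is printed in [3] with the larger exponent $4-\alpha$, and that statement is false. Its proof ends with a bound $o(C^{(j)})$ where $o((C^{(j)})^2)$ is needed.

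**Example.** Take $W_p=1$, $t_j=0$, $w_k=1/N$ and $\sigma_p^4=\mathcal B^{(6-2\alpha)j}$. Uniform weights are admissible in [3, Theorem 1], and $6-2\alpha<4-\alpha$, so all the hypotheses of that statement hold. Yet $\mathcal E_j\gtrsim1$, as shown in Section 5.4. The example also shows that $o$ cannot be replaced by $O$ in our Condition ii).

**Theorem 2.** *Let the weights be given by (6). Assume that*

*i) for some $\kappa_1>0$ and some sequence $r_j\ge0$,*

$$\frac{(1+r_j)^2}{\operatorname{Card}\{k\in\mathcal K_j:\ n_k^2\le r_jC^{(j)}\}}=O(\mathcal B^{-\kappa_1j});$$

*ii) for some $\kappa_2\in\mathbb R$, $\ \sum_p\lambda_p(W_p\sigma_p)^2=O(\mathcal B^{\kappa_2j})$;*

*iii) $t_j=o(\mathcal B^{-\alpha j/2})$;*

*iv) $\overline C^{(j)}\asymp C^{(j)}$.*

*Then*

$$\mathcal E_j\lesssim\mathcal B^{\alpha j}t_j^2+\mathcal B^{-\kappa_1j}\big(1+\mathcal B^{(\kappa_2+\alpha)j/m}\big).\tag{7}$$

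*In particular, $\widehat C^{(j)}$ is consistent as soon as $m>(\kappa_2+\alpha)/\kappa_1$.*

**Remark 3.** This contains [3, Theorem 2] in full. That theorem assumes i), ii) and iv) with $\kappa_1>1$, the stronger condition $t_j=o(\mathcal B^{-\alpha j})$, and Assumption 2 together with bounds on derivatives of the spectrum. Its window is $\mathbf b(u)=\mathbf a(u/\mathcal B)-\mathbf a(u)$, where $\mathbf a$ is $M\ge3$ times differentiable, compactly supported and equal to $1$ near $0$. Finally it requires

$$M>\max\Big\{\frac{\kappa_2+\alpha}{\kappa_1-1}\ ;\ \frac{5+\alpha-\kappa_1+\kappa_2}{\kappa_1-1}\Big\}.$$

This window, set to zero for $u<0$, satisfies Assumption 1 with $m=M-1$, whether or not its last derivative is bounded. Since $N\asymp\mathcal B^{2j}$, Condition i) forces $\kappa_1\le2<M$. Hence

$$m\kappa_1=M\kappa_1-\kappa_1>M(\kappa_1-1)>\kappa_2+\alpha,$$

and Theorem 2 applies.

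## 4. Conclusion

The consistency of the needlet spectral estimator follows from two bounds on row sums, one for the signal and one for the noise. Neither needs any smoothness of the spectrum or of the noise map. The argument also removes the restriction $\kappa_1>1$: with an infinitely differentiable window, any $\kappa_1>0$ suffices. We do not claim that the rate (7) is optimal.

## 5. Proofs

We write $C,\overline C,Q,\tau,t,\mathcal K,b_\ell$ without the index $j$. We shall use the simplest case of Schur's test. If $H$ is symmetric with nonnegative entries, then $2|x_kx_{k'}|\le x_k^2+x_{k'}^2$ gives

$$\sum_{k,k'}|x_kx_{k'}|H_{kk'}\le\Big(\max_k\sum_{k'}H_{kk'}\Big)\sum_kx_k^2.\tag{8}$$

### *5.1. Proof of Proposition 1*

As in [8, 9], we pass to trigonometric sums through the Dirichlet–Mehler formula [10, §4.8]: for $0<\theta<\pi$,

$$P_\ell(\cos\theta)=\int_\theta^\pi\sin\big((\ell+\tfrac12)\phi\big)\,\nu(d\phi),\qquad\nu(d\phi)\stackrel{\rm def}{=}\frac{\sqrt2\,d\phi}{\pi\sqrt{\cos\theta-\cos\phi}}.$$

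We then take finite differences in place of Poisson summation; see [7] for a related use of differences.

Let $f(u)=\frac{2u+1}{4\pi}\mathbf b(\mathcal B^{-j}u)$ and $\Delta f(u)=f(u)-f(u-1)$. We have $|\Delta^mf|\le\sup|f^{(m)}|\lesssim\mathcal B^{(1-m)j}$, and $\Delta^mf$ is nonzero at $O(\mathcal B^j)$ integers. Since $f$ vanishes on $(-\infty,0]$,

$$\Big|(1-e^{i\phi})^m\sum_{\ell\ge0}f(\ell)e^{i\ell\phi}\Big|=\Big|\sum_{\ell\ge0}\Delta^mf(\ell)\,e^{i\ell\phi}\Big|\lesssim\mathcal B^{(2-m)j}.$$

Now $|1-e^{i\phi}|=2\sin(\phi/2)\ge2\sin(\theta/2)$ on $[\theta,\pi]$. Therefore

$$\Big|\sum_\ell f(\ell)P_\ell(\cos\theta)\Big|\lesssim\int_\theta^\pi\frac{\mathcal B^{(2-m)j}\,\nu(d\phi)}{(2\sin(\phi/2))^m}\le\frac{\mathcal B^{(2-m)j}}{(2\sin(\theta/2))^m}\int_\theta^\pi\frac{\sin(\theta/2)}{\sin(\phi/2)}\,\nu(d\phi).$$

Substitute $y=\tan(\theta/2)\cot(\phi/2)$, for which $\cos\theta-\cos\phi=2\cos^2(\theta/2)\sin^2(\phi/2)(1-y^2)$. The last integral becomes $\frac2\pi\int_0^1(1-y^2)^{-1/2}dy=1$. The resulting bound extends to $\theta=\pi$ by continuity.

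Take $\cos\theta=\xi_k\cdot\xi_p$. Then $2\sin(\theta/2)=|\xi_k-\xi_p|$ and $A_{kp}=\lambda_p\sum_\ell f(\ell)P_\ell(\cos\theta)$, with $\lambda_p\asymp\mathcal B^{-2j}$. ∎

### *5.2. Proof of Propositions 2 and 3*

*The signal.* The product $\psi_kX_j$ has degree at most $3L_j$, so (3a) gives $\eta_k=\sum_\ell b_\ell\,\Pi_\ell X(\xi_k)$. By (2),

$$\Gamma_{kk'}=\sum_\ell b_\ell^2C_\ell\Phi_\ell(\xi_k\cdot\xi_{k'}),$$

and in particular $\Gamma_{kk}=C$. The square of this expression has degree at most $2L_j$ in $\xi_{k'}$. By (3a) and (1),

$$\sum_{k'}\lambda_{k'}\Gamma_{kk'}^2=\sum_\ell b_\ell^4C_\ell^2\Phi_\ell(1)\le C\max_\ell b_\ell^2C_\ell\lesssim C\,\mathcal B^{-\alpha j}.$$

This identity is the usual computation of the cosmic variance, cf. [5]. Proposition 2 follows from $\lambda_{k'}\asymp\mathcal B^{-2j}$ and (5). ∎

*The noise.* Put $H_{kk'}=\Sigma_{kk'}^2/(v_kv_{k'})$. Since $|\Sigma_{kk'}|\le n_kn_{k'}$, we always have $H_{kk'}\le1$.

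Let $k'\ne k$ and $\delta=|\xi_k-\xi_{k'}|$. Every pixel $\xi_p$ is at distance at least $\delta/2$ from $\xi_k$ or from $\xi_{k'}$. By Proposition 1, the smaller of $|A_{kp}|$ and $|A_{k'p}|$ is thus $\lesssim(\mathcal B^j\delta)^{-m}$. The Cauchy–Schwarz inequality then gives

$$|\Sigma_{kk'}|\lesssim(\mathcal B^j\delta)^{-m}\sum_ps_p^2\big(|A_{kp}|+|A_{k'p}|\big)\le(\mathcal B^j\delta)^{-m}\sqrt{QC}\,(n_k+n_{k'}).$$

As $C(n_k+n_{k'})^2\le2v_kv_{k'}$, we obtain $H_{kk'}\lesssim Q(\mathcal B^j\delta)^{-2m}$. If $\xi_{k'}$ is the $i$-th nearest neighbour of $\xi_k$, then (4) turns this into $H_{kk'}\lesssim Qi^{-m}$. Hence

$$\sum_{k'}H_{kk'}\lesssim1+\sum_{i\ge1}\min(1,Qi^{-m})\le1+\int_0^\infty\min(1,Qx^{-m})\,dx=1+\frac m{m-1}\,Q^{1/m}.\qquad∎$$

### *5.3. Proof of Proposition 4*

Following [3], we compare the masked and unmasked signals. Write $\gamma_k=\eta_k-e_k+\zeta_k$, where

$$e_k=\lambda_k^{-1/2}\sum_p\lambda_p(1-W_p)\psi_k(\xi_p)X_j(\xi_p).$$

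For $k\in\mathcal K$, the Cauchy–Schwarz inequality gives

$$\mathbf Ee_k^2\le\lambda_k^{-1}t^2\sum_p\lambda_p\mathbf EX_j(\xi_p)^2\lesssim\mathcal B^{2j}t^2\asymp C\tau.$$

The vector $\zeta$ is independent of $(\eta,e)$, and $\mathbf E\eta_k^2=C$. So the covariance matrix of $\gamma$ is $\Gamma+\Sigma+R$, where, for $k,k'\in\mathcal K$ and $\tau\le1$,

$$|R_{kk'}|=\big|\mathbf E[e_ke_{k'}-\eta_ke_{k'}-e_k\eta_{k'}]\big|\lesssim C\sqrt\tau.$$

Since $\gamma$ is centered Gaussian, $\mathbf{Cov}[\gamma_k^2,\gamma_{k'}^2]=2\,\mathbf{Cov}[\gamma_k,\gamma_{k'}]^2$. Adding the squared bias and the variance,

$$C^2\mathcal E_j=\Big(\sum_kw_kR_{kk}\Big)^2+2\sum_{k,k'}w_kw_{k'}\big(\Gamma_{kk'}+\Sigma_{kk'}+R_{kk'}\big)^2.\tag{9}$$

Bound the last square by $3(\Gamma_{kk'}^2+\Sigma_{kk'}^2+R_{kk'}^2)$. The terms in $R$ contribute $\lesssim C^2\tau(\sum_k|w_k|)^2$. The terms in $\Gamma$ contribute $\lesssim C^2\sum_kw_k^2$, by (8) and Proposition 2. The terms in $\Sigma$ are those of the statement. ∎

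### *5.4. Proof of Theorem 1 and of the Example*

By (1) and (3a), the symmetric matrices $E_\ell=\big(\sqrt{\lambda_k\lambda_p}\,\Phi_\ell(\xi_k\cdot\xi_p)\big)_{k,p}$, $\ell\le L_j$, satisfy $E_\ell E_{\ell'}=\delta_{\ell,\ell'}E_\ell$. They are thus mutually orthogonal projections. With $D=\operatorname{diag}(\sqrt{\lambda_k})$ we have $A=D^{-1}\big(\sum_\ell b_\ell E_\ell\big)D$, so $\|A\|_{\rm op}\lesssim1$ by (3b). Taking Hilbert–Schmidt norms in $\Sigma=A\operatorname{diag}(s_p^2)A^{\mathsf T}$ gives

$$\sum_{k,k'}\Sigma_{kk'}^2\le\|A\|_{\rm op}^4\sum_ps_p^4\lesssim\mathcal B^{2j}\sum_p\lambda_ps_p^4.$$

Condition iii) means that $\tau\to0$. Proposition 4, Condition i) and (5) now yield

$$\mathcal E_j\lesssim\tau+\mathcal B^{-2j}+\mathcal B^{(2\alpha-6)j}\sum_p\lambda_ps_p^4,$$

which tends to $0$ by Condition ii). ∎

In the Example, let $\sigma$ be the common noise level. By (1), (3a) and (3b),

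$$n_k^2=\sigma^2\sum_pA_{kp}^2\asymp\sigma^2\mathcal B^{-2j}\sum_\ell b_\ell^2\Phi_\ell(1)\asymp\sigma^2.$$

Here $R=0$ and all the terms of (9) are nonnegative. The diagonal ones alone give $\mathcal E_j\gtrsim\sigma^4/(NC^2)\asymp\sigma^4\mathcal B^{(2\alpha-6)j}=1$. ∎

### *5.5. Proof of Theorem 2*

The weights (6) are nonnegative, so $\sum_k|w_k|=1$, and $\tau\to0$ by Condition iii). In Proposition 4, bound the noise term by (8), with $x_k=w_kv_k$, and by Proposition 3. Bound the signal term using $v_k\ge C$. This gives

$$\mathcal E_j\lesssim\tau+\frac{1+Q^{1/m}}{C^2}\sum_kw_k^2v_k^2.$$

By Condition iv), $v_k\asymp\overline C+n_k^2$. Hence $\sum_kw_k^2v_k^2\asymp1/S$ and, by Condition i),

$$C^2S\asymp\sum_{k\in\mathcal K}\frac{C^2}{v_k^2}\ge\frac{\operatorname{Card}\{k\in\mathcal K:\ n_k^2\le r_jC\}}{(1+r_j)^2}\gtrsim\mathcal B^{\kappa_1j}.$$

Finally, $Q\asymp\mathcal B^{\alpha j}\sum_p\lambda_ps_p^2\lesssim\mathcal B^{(\kappa_2+\alpha)j}$ by (3b), (5) and Condition ii). This proves (7). ∎
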